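\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfnt}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathbb H}
\newcommand{\Ham}{\mathcal H}
\newcommand{\sP}{\mathsf P}
\newcommand{\sS}{\mathsf S}
\newcommand{\sM}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Hierarchical null controllability of degenerate parabolic equations
with followers in feedback Nash equilibrium}
\author{Claude}
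\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Stackelberg--Nash null controllability when the followers observe the state and play a feedback (subgame perfect) Nash equilibrium instead of an open-loop one. For a one-dimensional degenerate parabolic equation with time-independent coefficients, we prove that the leader can drive the state to zero against the equilibrium given by dynamic programming. The number of followers and all the regions are arbitrary. The targets must decay like $e^{-C/(T-t)}$. The followers' penalization must be large or, more generally, exceed the solvability threshold of the coupled Riccati system and avoid a discrete set. The result is global for linear equations with weak or strong degeneracy. It is local for weakly degenerate equations with a Burgers-type gradient term and a cubic reaction. The linear result extends to the heat equation in any dimension under the geometric control condition. Without that condition, one follower with a nonlocal actuator can destroy controllability for arbitrarily large penalizations. The closed-loop system is nonlocal, and in place of Carleman estimates we use its continuation to complex time.
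\end{abstract}

\noindent\textbf{2020} Mathematics Subject Classification. 35K65; 49N70; 91A23; 91A65; 93B05; 93C20.

\section{Introduction}

Fix $T>0$ and $n\ge1$, and write $\Omega=(0,1)$, $Q=(0,T)\times\Omega$. Let $\omega\subset\Omega$ be a nonempty open set, and let $\omega_i,\omega_{i,d}\subset\Omega$, $1\le i\le n$, be measurable sets. We consider
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
y_t-(a(x)y_x)_x+b(x)y_x+c(x)y+G(y)=h\chi_\omega+\sum_{i=1}^n v^i\chi_{\omega_i}&\text{in }Q,\\[2pt]
y(t,1)=0&\text{on }(0,T),\\[2pt]
y(0,\cdot)=y^0&\text{in }\Omega,
\end{array}\right.
\end{equation}
with $y(t,0)=0$ if $1/a\in L^1(\Omega)$ and $(ay_x)(t,0)=0$ otherwise. The control $h$ is the leader and $v^1,\dots,v^n$ are the followers.

\begin{assumption}\label{assum}\leavevmode
\begin{itemize}
\item[$(H_1)$] $a\in C([0,1])\cap C^1((0,1])$, $a>0$ on $(0,1]$, and $xa'\le\tau a$ for some $\tau\in[0,2)$.
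\item[$(H_2)$] $c\in L^\infty(\Omega)$, and $b$ is measurable with $|b(x)|\le Cx^{\vartheta-1}a(x)$ for some $\vartheta>0$.
\item[$(H_3)$] Either $G=0$, or $\tau<1$ and $G(y)=\beta(x)yy_x+c_2(x)y^2+c_3(x)y^3$ with $\beta/\sqrt a,\ c_2,\ c_3\in L^\infty(\Omega)$.
\end{itemize}
\end{assumption}

\begin{remark}
By $(H_1)$, $a(x)\ge a(1)x^\tau$. Hence every bounded drift $b$ satisfies $(H_2)$ when $\tau<1$. The reaction in $(H_3)$ includes the Fisher and Nagumo terms of population genetics.
\end{remark}

Follower $i$ has a target $y_{i,d}\in L^2((0,T)\times\omega_{i,d})$. Its cost from time $t$ onwards is
\begin{equation}\label{cost}
J_i^t=\frac{\alpha_i}2\int_t^T\!\!\int_{\omega_{i,d}}|y-y_{i,d}|^2\,dx\,ds+\frac\mu2\int_t^T\!\!\int_{\omega_i}|v^i|^2\,dx\,ds,\qquad \alpha_i,\mu>0.
\end{equation}
A common penalization $\mu$ is no restriction, since multiplying a cost by a positive constant does not change the game.

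Hierarchical control of evolution equations goes back to Lions \cite{Lions}. Araruna, Fern\'andez-Cara and Santos \cite{AFS} proved Stackelberg--Nash exact controllability for parabolic equations with two followers whose common observation region meets $\omega$. The geometric condition was weakened in \cite{AFGS}, and degenerate equations were treated in \cite{AAF}. Djomegne, Kenne, Dorville and Zongo \cite{DKDZ}, whose paper is our starting point, considered a weakly degenerate equation with a gradient term. They assume $n=2$, $\omega_{1,d}=\omega_{2,d}$, $\omega_{1,d}\cap\omega\ne\emptyset$ and large penalizations. Degenerate systems in moving domains are studied in \cite{GLY}.

In these works the equilibrium is \emph{open-loop}: each follower commits at time $0$ to a function of $(t,x)$ and never looks at the state again. Agents who can watch the state behave differently, because each of them knows that its action changes the later actions of the others. The standard notion for them is the \emph{feedback}, or subgame perfect, Nash equilibrium \cite{SH,BO}. For $n\ge2$ the two notions lead in general to different trajectories. Linear-quadratic games in Hilbert space were studied in \cite{Ich}. As far as we know, null controllability against a feedback equilibrium of several followers has not been obtained before, even for the one-dimensional heat equation.

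The strategy that we study is the following.
\begin{enumerate}
\item The leader announces $h\in L^2((0,T)\times\omega)$. The followers answer with feedback laws $v^i(t)=\gamma_i(t,y(t))$, depending on $h$, which form an equilibrium in the sense of Definition \ref{def}.
\item Knowing this answer, the leader chooses $h$ so that
\begin{equation}\label{goal}
y(T,\cdot)=0\quad\text{in }\Omega.
\end{equation}
\end{enumerate}

\begin{dfnt}\label{def}
Let $\gamma_i(t,\xi)$, $1\le i\le n$, be measurable in $t$ and uniformly Lipschitz in $\xi\in L^2(\Omega)$, with $\gamma_i(\cdot,0)$ bounded. These laws form a \emph{feedback Nash equilibrium on} $\mathcal S\subset L^2(\Omega)$ if the following holds for every $t\in[0,T)$ and $\xi\in\mathcal S$.
\begin{enumerate}[(a)]
\item The equation with $y(t)=\xi$ and $v^j=\gamma_j(\cdot,y)$ for all $j$ has a unique solution on $[t,T]$.
\item For every $i$, every square integrable $v^i$, and every solution on $[t,T]$ with $y(t)=\xi$ and $v^j=\gamma_j(\cdot,y)$ for $j\ne i$, the cost $J_i^t$ is at least its value in (a).
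\end{enumerate}
\end{dfnt}

Two difficulties appear. First, for $G=0$ one has $v^i=-\mu^{-1}\chi_{\omega_i}p_i$, where formally
\[
-\partial_tp_i-(a\,\partial_xp_i)_x-(bp_i)_x+cp_i+\frac1\mu\sum_{j\ne i}P_j(t)(\chi_{\omega_j}p_i)=\alpha_i(y-y_{i,d})\chi_{\omega_{i,d}}
\]
and the operators $P_j(t)$ solve coupled Riccati equations. The sum is absent from the open-loop system. It is nonlocal and time-dependent, and the usual Carleman weights do not absorb it, however large $\mu$ is. The results on nonlocal heat equations in \cite{FLZ,MT,BH,Olive} require a time-independent kernel with very fast spectral decay or a product structure, or a kernel that vanishes exponentially at $t=T$. These properties are not available for $P_j$. Second, for $G\ne0$ the equilibrium itself has to be constructed. It is governed by a system of Hamilton--Jacobi equations on $L^2(\Omega)$, and such systems are generically ill posed already in dimension two \cite{Bressan}.

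\subsection{Main results}

Let $\mu_*$ be the infimum of the numbers $\bar\mu>0$ such that the Riccati system \eqref{ric} has a solution on $[0,T]$ for every $\mu\ge\bar\mu$.

\begin{prop}\label{nash}
Let Assumption \ref{assum} hold. Then $\mu_*<\infty$. Moreover $\mu_*=0$ if $\omega_i$, $\omega_{i,d}$ and $\alpha_i$ do not depend on $i$. Let $\mu>\mu_*$.
\begin{enumerate}[(a)]
\item If $G=0$, then for every $h$ and all targets the affine laws \eqref{gl} form a feedback Nash equilibrium on $L^2(\Omega)$.
\item In general there is $R>0$ such that, if $h$ and the targets have $L^2$ norms at most $R$, the laws \eqref{gn} form a feedback Nash equilibrium on the ball of radius $R$ of $L^2(\Omega)$.
\end{enumerate}
\end{prop}

These are the laws given by dynamic programming, and ``the equilibrium'' always refers to them. We do not claim uniqueness among all laws allowed by Definition \ref{def}. Our main result is the following.

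\begin{theorem}\label{main}
Let Assumption \ref{assum} hold. There are a constant $\kappa>0$, depending only on $a,b,c,\omega$, and a set $\mathcal E\subset(\mu_*,\infty)$, with $\mathcal E\cap[\bar\mu,\infty)$ finite for every $\bar\mu>\mu_*$, with the following properties. Put $\rho(t)=e^{\kappa/(T-t)}$ and
\[
\mathcal N=\|y^0\|_{L^2(\Omega)}+\sum_{i=1}^n\|\rho^5y_{i,d}\|_{L^2((0,T)\times\omega_{i,d})}.
\]
\begin{enumerate}[(a)]
\item Let $\mu\in(\mu_*,\infty)\setminus\mathcal E$ and $G=0$. Whenever $\mathcal N<\infty$, there is a leader control with $\|\rho^4h\|_{L^2}\le C\mathcal N$ for which the equilibrium state satisfies \eqref{goal}.
\item Let $\mu\in(\mu_*,\infty)\setminus\mathcal E$ and $G\ne0$. The same conclusion holds whenever $\mathcal N$ is small enough.
\item If $\mu\in\mathcal E$, $G=0$ and the targets vanish, the equilibrium state is neither null nor approximately controllable at time $T$.
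\end{enumerate}
\end{theorem}

In particular (a) and (b) apply to all large $\mu$. No relation between $\omega$, the $\omega_i$ and the $\omega_{i,d}$ is required.

Now let $\Omega\subset\R^k$ be a smooth bounded domain, $\omega\subset\Omega$ an open set and $\Delta$ the Dirichlet Laplacian. Consider the wave observability inequality
\begin{equation}\label{wave}
\exists\,T_0,C>0:\quad\|u\|^2_{L^2(\Omega)}\le C\int_0^{T_0}\|\cos(t\sqrt{-\Delta})u\|^2_{L^2(\omega)}\,dt\qquad\forall u\in L^2(\Omega).
\end{equation}
It holds under the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}.

\begin{theorem}\label{heat}
Consider $y_t-\Delta y+c(x)y=h\chi_\omega+\sum_iB_iv^i$ with the costs \eqref{cost}, where $c\in L^\infty(\Omega)$ and the $B_i:L^2(\omega_i)\to L^2(\Omega)$ are bounded, for instance $B_i=\chi_{\omega_i}$.
\begin{enumerate}[(a)]
\item If \eqref{wave} holds, then $\mu_*<\infty$, and Proposition \ref{nash}(a) and Theorem \ref{main}(a),(c) hold for this equation, with $\kappa=\kappa(\Omega,c,\omega)$.
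\item Let $\Omega$ be the unit disc, $\omega\Subset\Omega$, $c=0$, $n=1$, $\alpha_1=1$, $\omega_1=\omega_{1,d}=\Omega$ and $y_{1,d}=0$. There is a bounded nonlocal operator $B_1$ such that null controllability fails for every $T>0$ and every sufficiently large integer $\mu$.
\end{enumerate}
\end{theorem}

The proof starts from the fact that the Riccati operators extend holomorphically to a rectangle of complex times. On vertical segments the adjoint equation is a Schr\"odinger equation, whose observability survives bounded nonlocal perturbations. A maximum principle in time brings this information back to the real axis (Theorem \ref{obs}).

Several ingredients are borrowed. We pass from a resolvent estimate to Schr\"odinger observability as in Burq and Zworski \cite{BZ}. Resolvent conditions were used for autonomous parabolic equations in \cite{DM}, and propagation of smallness in time was used in \cite{AEWZ}. We also use compactness--uniqueness \cite{BLR,Olive}, the Nagumo--Walter proof of the Cauchy--Kovalevskaya theorem \cite{Walter}, and a fixed point argument with decaying sources as in \cite{LTT}.

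Section \ref{well} gives the functional setting. The equilibrium is constructed in Section \ref{lin} for the linear game and in Section \ref{semi} for the semilinear one. Section \ref{est} contains the observability estimates and Section \ref{null} the controllability results. Section \ref{concl} concludes. The Appendix checks the abstract assumptions and proves Theorem \ref{heat}(b).

\section{Functional setting and well-posedness}\label{well}

Let $H$ be a real separable Hilbert space. We study
\begin{equation}\label{abs}
y'+Ay+G(y)=Bh+\sum_{i=1}^nB_iv^i,\qquad
J_i^t=\frac12\int_t^T\big(\|L_iy-d_i\|^2+\mu\|v^i\|^2\big)\,ds,
\end{equation}
where $B,B_i,L_i\in\mathcal L(H)$ and $d=(d_i)\in L^2(0,T;H^n)$.

\begin{assumption}\label{A}\leavevmode
\begin{itemize}
\item[$(A_1)$] $A$ is self-adjoint with compact resolvent, and $A\ge-\lambda_0$ for some $\lambda_0\ge0$. Its form domain $V$ has the norm $\|(A+\lambda_0+1)^{1/2}u\|$.
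\item[$(A_2)$] There is $M\ge1$ such that
\[
\|u\|^2\le M\big(\lambda^{-1}\|(A-\lambda)u\|^2+\|B^*u\|^2\big)\qquad\forall\lambda\ge M,\ u\in\Dom(A).
\]
\item[$(A_3)$] $B^*u\ne0$ for every eigenvector $u$ of $A$.
\item[$(A_4)$] $G(y)$ is a finite sum of terms $G_k(y,\dots,y)$, $k\ge2$, where $G_k:V^k\to V'$ is multilinear and
$\|G_k(y_1,\dots,y_k)\|_{V'}\le C\sum_j\|y_j\|_V\prod_{l\ne j}\|y_l\|$.
\end{itemize}
\end{assumption}

\begin{prop}\label{check}
The games of Theorem \ref{main} and Theorem \ref{heat}(a) can be written in the form \eqref{abs}, with Assumption \ref{A} satisfied.
\end{prop}

The proof is in the Appendix. In Sections \ref{lin}--\ref{null} we prove Proposition \ref{nash} and Theorem \ref{main} for \eqref{abs} under Assumption \ref{A}, with $\mathcal N=\|y^0\|+\|\rho^5d\|_{L^2}$ and $\kappa=\kappa(A,B)$. This also gives Theorem \ref{heat}(a).

We complexify spaces without changing notation. Then $\ip\cdot\cdot$ denotes the \emph{bilinear} extension of the scalar product and $\|\cdot\|$ the Hermitian norm. Solutions on $[t,T]$ belong to $\HH_t=C([t,T];H)\cap L^2(t,T;V)$ and satisfy the equation in $L^2(t,T;V')$.

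If $\|y\|,\|\tilde y\|\le1$, then $G(y)-G(\tilde y)=\mathcal G(y-\tilde y)$ for a linear operator $\mathcal G$, depending on $y$ and $\tilde y$, with
\begin{equation}\label{lip}
\|\mathcal Gw\|_{V'}\le C_G(\|y\|+\|\tilde y\|)\|w\|_V+C_G(\|y\|_V+\|\tilde y\|_V)\|w\|,\qquad C_G\ge1.
\end{equation}
Call $y\in\HH_t$ \emph{small} if $\sup\|y\|\le1/(4C_G)$. Let $y,\tilde y$ be small and let $w'+Aw+\mathcal Gw=g_1+g_2$ on $[s,s']$. The energy inequality and Gronwall's lemma give
\begin{equation}\label{energy}
\sup_{[s,s']}\|w\|\le C\big(\|w(s)\|+\|g_1\|_{L^1(s,s';H)}+\|g_2\|_{L^2(s,s';V')}\big),
\end{equation}
where $C$ depends on bounds for $y,\tilde y$ in $\HH_t$. In particular small solutions are unique.

Let $Z$ be the complex Hilbert space $H\times L^2(0,T;H)\times L^2(0,T;H^n)$, with elements $\zeta=(\xi,h,d)$ and norm $|\zeta|$. Consider the equation without followers,
\begin{equation}\label{free}
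X'+AX+G(X)=Bh\ \text{ on }(t,T),\qquad X(t)=\xi,
\end{equation}
and let $X^0$ be its solution when $G$ is replaced by $0$.

\begin{lemma}\label{flow}
There are $R_0,\nu,C>0$ such that, for $t\in[0,T]$ and $|\zeta|<R_0$, \eqref{free} has a small solution. It is holomorphic in $\zeta$, with $\|X\|_{\HH_t}\le C|\zeta|$ and $\|X-X^0\|_{\HH_t}\le C|\zeta|^2$. The map
\[
\Phi^t_s\zeta=\big(X(s),\,h\chi_{(s,T)},\,d\chi_{(s,T)}\big),\qquad t\le s\le T,
\]
is continuous in $(t,s,\zeta)$, satisfies $\Phi^s_{s'}\Phi^t_s=\Phi^t_{s'}$ where defined, and $|\Phi^t_s\zeta|\le e^{\nu(s-t)}|\zeta|$.
\end{lemma}

\begin{proof}
By \eqref{lip}, the Picard iteration is a contraction on a small ball of $\HH_t$, uniformly in $t$. The iterates are polynomials in $\zeta$. This gives existence, holomorphy and the two bounds. Uniqueness gives the composition rule.

The same estimate on $[t,t']$ gives $\sup_{[t,t']}\|X-X^0\|\le C\|X^0\|_{L^2(t,t';V)}$, so $X(t')\to\xi$ as $t'-t\to0$. Continuity follows from this, the composition rule and \eqref{energy}. Finally, the energy inequality gives $\frac d{ds}\|X\|^2\le2\nu\|X\|^2+\|h(s)\|^2$. Hence $\frac d{ds}|\Phi^t_s\zeta|^2\le2\nu|\Phi^t_s\zeta|^2$.
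\end{proof}

\section{Characterization of the equilibrium of the linear game}\label{lin}

In this section $G=0$. Put $\eps=1/\mu$, $S_i=\eps B_iB_i^*$ and, for $p\in H^n$,
\[
\Ham_i(p)=\tfrac12\ip{S_ip_i}{p_i}+\sum_{j\ne i}\ip{S_jp_j}{p_i}.
\]
The Riccati system of the game \cite{SH,BO} is
\begin{equation}\label{ric}
-P_i'+AP_i+P_iA=L_i^*L_i-P_iS_iP_i-\sum_{j\ne i}(P_iS_jP_j+P_jS_jP_i),\qquad P_i(T)=0.
\end{equation}
We understand it in the mild sense: $P_i\in C([0,T];\mathcal L(H))$ and
$P_i(t)=\int_t^Te^{-(s-t)A}Y_i(s)e^{-(s-t)A}ds$, where $Y_i$ is the right-hand side. Solutions are unique by Gronwall's lemma, hence symmetric.

For small $\eps$ a solution exists by contraction, so $\mu_*<\infty$. If $B_i$ and $L_i$ do not depend on $i$, the choice $P_i=P$ reduces \eqref{ric} to the Riccati equation of a linear regulator, with quadratic term $(2n-1)PS_1P$. That equation is globally solvable \cite[Part IV]{BDDM}, so $\mu_*=0$ in this case.

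Let $\mu>\mu_*$. For $\xi\in H$ and $r\in H^n$ set
\[
\sP\xi=(P_i\xi)_i,\qquad \sS r=\sum_jS_jr_j,\qquad(\sM r)_i=\sum_jP_jS_jr_i+\sum_{j\ne i}P_iS_jr_j .
\]
Given $h$ and $d$, let $r$ solve
\begin{equation}\label{r}
-r'+Ar+\sM r=\sP Bh-(L_i^*d_i)_i,\qquad r(T)=0,
\end{equation}
and define
\begin{gather}
\bar U_i(t,\zeta)=\tfrac12\ip{P_i(t)\xi}\xi+\ip{r_i(t)}\xi+\int_t^T\Big(\ip{r_i}{Bh}+\tfrac12\ip{d_i}{d_i}-\Ham_i(r)\Big)ds,\notag\\
\gamma_i(t,\xi)=-\eps B_i^*\big(P_i(t)\xi+r_i(t)\big).\label{gl}
\end{gather}
Each $\bar U_i(t,\cdot)$ is a quadratic form on $Z$, bounded uniformly in $t$. We write $\nabla$ for the gradient in $\xi$, so that $\nabla\bar U=\sP\xi+r$.

\begin{proof}[Proof of Proposition \ref{nash}(a)]
Let $y'+Ay=Bh+g$ with $g\in L^2(t,T;H)$, and put $p=\sP y+r$. We have
\[
\tfrac d{ds}\ip{P_iy}y=-\ip{Y_iy}y+2\ip{P_iy}{Bh+g}.
\]
To see this, project on finitely many eigenvectors of $A$, integrate in time and pass to the limit. The definitions also give
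\[
\Ham_i(p)=\tfrac12\ip{(L_i^*L_i-Y_i)y}y+\ip{(\sM r)_i}y+\Ham_i(r).
\]
Together with \eqref{r}, these identities yield
\begin{equation}\label{ver}
\bar U_i(t,y(t),h,d)=\int_t^T\Big(\tfrac12\|L_iy-d_i\|^2-\Ham_i(p)-\ip{p_i}g\Big)ds .
\end{equation}
If the followers $j\ne i$ use \eqref{gl}, then $g=B_iv^i-\sum_{j\ne i}S_jp_j$. Completing the square, we get
\begin{equation}\label{square}
J_i^t=\bar U_i(t,y(t),h,d)+\frac\mu2\int_t^T\|v^i-\gamma_i(s,y)\|^2ds .
\end{equation}
The closed-loop equation is linear and well posed, so Definition \ref{def} is satisfied.
\end{proof}

The equilibrium state solves, with $f=0$,
\begin{equation}\label{closed}
y'+Ay+\sS\sP y=Bh-\sS r+f,\qquad y(0)=y^0 .
\end{equation}
The adjoint system of \eqref{r}, \eqref{closed} is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
-\phi'+A\phi+\sP^*\sS^*\phi=0,&\phi(T)=\phi^T,\\
\psi'+A\psi+\sM^*\psi=\sS^*\phi,&\psi(0)=0,
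\end{array}\right.
\qquad\text{with observation }\ \mathsf o=B^*(\phi-\sP^*\psi).
\end{equation}
Indeed, pairing \eqref{closed} with $\phi$ and \eqref{r} with $\psi$ gives
\begin{equation}\label{dual}
\ip{y(T)}{\phi^T}=\ip{y^0}{\phi(0)}+\int_0^T\Big(\ip h{\mathsf o}+\ip f\phi+\sum_i\ip{d_i}{L_i\psi_i}\Big)dt .
\end{equation}
We define $\mathcal E$ as the set of $\mu>\mu_*$ for which $\mathsf o\equiv0$ for some $\phi^T\ne0$. By \eqref{dual}, these are exactly the values for which approximate controllability fails.

\section{The equilibrium of the semilinear game}\label{semi}

We write the Hamilton--Jacobi system of the game along the flow of \eqref{free}:
\begin{equation}\label{HJ}
U_i(t,\zeta)=\int_t^T\Big(\tfrac12\ip{L_iX-d_i}{L_iX-d_i}-\Ham_i\big(\nabla U(s,\Phi^t_s\zeta)\big)\Big)ds .
\end{equation}
The right-hand side loses a derivative, so we work with holomorphic functions on balls that shrink as $t$ decreases. The differential in $\zeta$ is denoted by $\partial$.

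\begin{prop}\label{CK}
Let $\mu>\mu_*$. There are $\eta,R_1>0$ such that, with $R(t)=R_1e^{-\eta(T-t)}$, system \eqref{HJ} has a solution $U=\bar U+W$ on $\{0\le t\le T,\ |\zeta|<R(t)\}$. It is continuous, holomorphic in $\zeta$ and real for real $\zeta$. Moreover $W(t,0)=0$, $\partial W(t,0)=0$ and
\begin{equation}\label{cubic}
\|\partial^2W(t,\zeta)\|\le C|\zeta|\qquad\text{for }|\zeta|\le R(0)/2 .
\end{equation}
\end{prop}

\begin{proof}
Let $\eta\ge2\nu$ and $R_1\le R_0/2$. In Steps 1 and 2 the constants do not depend on $\eta$ or $R_1$.

\textbf{Step 1.} Put $q=|\zeta|/R(t)$. For continuous functions $W$ on $\{q<1\}$ that are holomorphic in $\zeta$ and satisfy $W(t,0)=0$, $\partial W(t,0)=0$, set
\[
[W]_t=\sup_{q<1}\,(1-q)^{1/2}\|\partial^2W(t,\zeta)\|,\qquad\|W\|_*=\sup_te^{-\eta(T-t)/2}[W]_t .
\]
Integration along a radius gives $\|\partial W(t,\zeta)\|\le2[W]_t|\zeta|$. Let $\mathcal W$ be the Banach space of such functions with $\|W\|_*<\infty$ and $\partial^2W(t,0)=0$.

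Let $\Ham_i(\cdot,\cdot)$ be the symmetric bilinear form associated with $\Ham_i$, and put
\[
\mathcal B(W^1,W^2)(t,\zeta)=\int_t^Tg_s(\zeta)\,ds,\qquad g_s(\zeta)=\big(\Ham_i(\nabla W^1,\nabla W^2)(s,\Phi^t_s\zeta)\big)_i .
\]
By Cauchy's formula the gradients are weakly continuous in $(s,\zeta)$, so $g_s$ is measurable in $s$. By dominated convergence, $\mathcal B(W^1,W^2)$ is continuous. System \eqref{HJ} becomes
\begin{equation}\label{fix}
W=\mathcal F-2\mathcal B(\bar U,W)-\mathcal B(W,W),
\end{equation}
where $\mathcal F+\bar U$ is the right-hand side of \eqref{HJ} evaluated at $\bar U$.

By \eqref{ver} with $g=0$, $\mathcal F$ would vanish if $X$ were replaced by $X^0$. Lemma \ref{flow} therefore gives $|\mathcal F|\le C|\zeta|^3$ for $|\zeta|<R_0$. By Cauchy's estimates, $\mathcal F\in\mathcal W$ and $\|\mathcal F\|_*\le CR_1$.

\textbf{Step 2.} We claim that
\begin{equation}\label{bil}
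\|\mathcal B(W^1,W^2)\|_*\le\frac C\eta\,\sup_s[W^1]_s\,\|W^2\|_* .
\end{equation}
Fix $t\le s$ and put $x=e^{-\eta(s-t)/2}$. Since $\eta\ge2\nu$, Lemma \ref{flow} gives $|\Phi^t_s\zeta|/R(s)\le qx$. Thus $g_s$ is holomorphic on the ball $|\zeta|<R(t)/x$. This radius is at most $R_0/2$, so $\|\partial\Phi^t_s\|\le C$ on that ball, and
\[
\|\partial g_s(\zeta)\|\le C[W^1]_s[W^2]_s\,\frac{R(t)}x\,(1-qx)^{-1/2}.
\]
Cauchy's estimate on the ball with centre $\zeta$ and radius $(1-qx)R(t)/(2x)$ gives
\[
\|\partial^2g_s(\zeta)\|\le C[W^1]_s[W^2]_s(1-qx)^{-3/2}.
\]
Now $e^{-\eta(T-t)/2}[W^2]_s\le x\|W^2\|_*$ and, for $q<1$,
\[
\int_t^Tx(1-qx)^{-3/2}ds\le\frac2\eta\int_0^1(1-qx)^{-3/2}dx\le\frac4\eta(1-q)^{-1/2}.
\]
This proves \eqref{bil}. If $W^2\in\mathcal W$, then $\mathcal B(W^1,W^2)=O(|\zeta|^3)$, so it belongs to $\mathcal W$.

\textbf{Step 3.} Since $\sup_s[\bar U]_s\le C$, we can fix $\eta$ so that $2\mathcal B(\bar U,\cdot)$ has norm at most $1/2$ on $\mathcal W$. By \eqref{bil}, $\mathcal B$ is then bounded on $\mathcal W\times\mathcal W$, uniformly in $R_1$. For $R_1$ small, the right-hand side of \eqref{fix} is a contraction on the ball of radius $4\|\mathcal F\|_*$. The iterates starting from $0$ are real for real $\zeta$. Estimate \eqref{cubic} follows from the Schwarz lemma applied to $\partial^2W(t,\cdot)$.
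\end{proof}

By \eqref{HJ} and \eqref{r}, $U(t,\cdot)$ and $W(t,\cdot)$ depend on $h$ and $d$ only through their restrictions to $(t,T)$.

\begin{lemma}\label{chain}
There is $R_2\in(0,R(0)/4)$ with the following property. Let $y\in\HH_t$ be a real solution of $y'+Ay+G(y)=Bh+g$ with $g\in L^2(t,T;H)$. Assume that $\sup\|y\|$, $\|h\|_{L^2}$ and $\|d\|_{L^2}$ are at most $R_2$. Then \eqref{ver} holds with $U_i$ in place of $\bar U_i$ and $p(s)=\nabla U(s,y(s),h,d)$.
\end{lemma}

\begin{proof}
We omit the arguments $h,d$ and put $k_i(\sigma,\xi)=\frac12\|L_i\xi-d_i(\sigma)\|^2-\Ham_i(\nabla U(\sigma,\xi))$. Fix $s<s'$. Let $X$ solve \eqref{free} from $X(s)=y(s)$, and let $w=y-X$. For $R_2$ small, $y$ and $X$ are small and all points used below satisfy $|\zeta|\le R(0)/2$. By \eqref{energy}, $\sup_{[s,s']}\|w\|\le C\int_s^{s'}\|g\|$.

System \eqref{HJ} and the composition rule give
\[
U_i(s,y(s))=\int_s^{s'}k_i(\sigma,X)\,d\sigma+U_i(s',X(s')).
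\]
Hence, by Taylor's formula,
\begin{multline}\label{incr}
U_i(s',y(s'))-U_i(s,y(s))=-\int_s^{s'}k_i(\sigma,y)\,d\sigma+\ip{p_i(s')}{w(s')}\\
+O\Big(\int_s^{s'}\|g\|\cdot\int_s^{s'}(1+\|g\|+\|d\|)\Big).
\end{multline}
In particular $s\mapsto U_i(s,y(s))$ is absolutely continuous.

Let $s$ be a Lebesgue point of $g$, and let $g_0\in V$. The function $\tilde w(\sigma)=w(\sigma)-(\sigma-s)g_0$ satisfies
\[
\tilde w'+A\tilde w+\mathcal G\tilde w=(g-g_0)-(\sigma-s)(A+\mathcal G)g_0,\qquad\tilde w(s)=0 .
\]
The last term is $o(s'-s)$ in $L^2(s,s';V')$. By \eqref{energy},
\[
\limsup_{s'\downarrow s}\Big\|\frac{w(s')}{s'-s}-g(s)\Big\|\le C\|g(s)-g_0\|,
\]
and the left-hand side vanishes because $V$ is dense in $H$. Since $p_i$ is weakly continuous, \eqref{incr} shows that $\frac d{ds}U_i(s,y(s))=-k_i(s,y)+\ip{p_i}g$ almost everywhere. We integrate and use $U_i(T,\cdot)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nash}(b)]
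Let $\pi$ be the projection of $H$ onto its closed ball of radius $R_2$, and set
\begin{equation}\label{gn}
\gamma_i(t,\xi)=-\eps B_i^*\nabla U_i(t,\pi(\xi),h,d).
\end{equation}
These laws are uniformly Lipschitz in $\xi$, and $\|\gamma_i(t,\xi)\|\le C|\zeta|$. For small $|\zeta|$, a contraction argument based on \eqref{lip} gives a closed-loop solution from $(t,\xi)$ with $\|y\|_{\HH_t}\le C|\zeta|$. By the energy inequality and continuity in time, every closed-loop solution from $(t,\xi)$ stays small. It is therefore unique, by \eqref{energy} and Gronwall's lemma.

Now let follower $i$ use an arbitrary $v^i$. The same energy argument gives $c_0>0$ such that every solution satisfies $\sup\|y\|\le R_2$ when $|\zeta|\le c_0$ and $\|v^i\|_{L^2}\le c_0$. In that case Lemma \ref{chain} gives \eqref{square} with $U_i$ in place of $\bar U_i$. So the closed-loop cost is $U_i(t,\zeta)$, and no such deviation lowers it. If $\|v^i\|_{L^2}>c_0$, then $J_i^t\ge\mu c_0^2/2$. This exceeds $U_i(t,\zeta)=O(|\zeta|^2)$ when $R$ is small.
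\end{proof}

\section{Observability estimates}\label{est}

For $\ell>0$ let $\D=\{z\in\mathbb C:0<\re z<T,\ |\im z|<\ell\}$. We first study the general equation
\begin{equation}\label{u}
u'+Au=N(z)u,\qquad\text{observed through }\ \Gamma(z)u(z),
\end{equation}
where $N,\Gamma:\D\to\mathcal L(H)$ are holomorphic and
\begin{equation}\label{m}
\|N(z)\|\le m,\qquad\|\Gamma(z)-B^*\|\le m|z| .
\end{equation}
Adding $\lambda_0$ to both $A$ and $N$ changes only $M$ and $m$. So whenever we deal with \eqref{u} we assume $A\ge0$.

A \emph{solution in $\D$} is a holomorphic $u:\D\to H$ that satisfies \eqref{u} after pairing with each eigenvector of $A$. No bound near $\re z=0$ is required. Duhamel's formula holds on every segment $[z,z']\subset\D$ with $\re z'\ge\re z$. Hence
\begin{equation}\label{duh}
\|u(z')-e^{-(z'-z)A}u(z)\|\le\big(e^{m|z'-z|}-1\big)\|u(z)\|,\qquad\|u(z')\|\le e^{m|z'-z|}\|u(z)\| .
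\end{equation}
Every solution on $[0,T]$ with $u(0)\in H$ extends to a solution in $\D$. Indeed, the Picard iteration for
\[
u(z)=e^{-zA}u(0)+z\int_0^1e^{-(1-\theta)zA}(Nu)(\theta z)\,d\theta
\]
converges uniformly in $\D$.

\subsection{An intermediate estimate}

The first lemma follows \cite{BZ}.

\begin{lemma}\label{schr}
There is $M_1=M_1(A,B)\ge1$ such that, for $0<\delta\le1$ and $u\in H$,
\[
\|u\|\le M_1\delta^{-1/2}\|B^*e^{-isA}u\|_{L^2(-\delta,\delta)}+M_1\|e^{-\delta^2A}u\| .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=5M\delta^{-2}$, and let $H^\sharp$ be the spectral subspace of $A$ for $[2\Lambda,\infty)$. For $w\in H^\sharp\cap\Dom(A)$ and every $\lambda\in\R$,
\[
\|w\|^2\le M\big(\Lambda^{-1}\|(A-\lambda)w\|^2+\|B^*w\|^2\big).
\]
For $\lambda\ge\Lambda$ this follows from $(A_2)$, and for $\lambda<\Lambda$ from $\|(A-\lambda)w\|\ge\Lambda\|w\|$.

Let $u\in H^\sharp\cap\Dom(A)$. Apply the inequality to $w=\int_{-\delta}^\delta e^{i\lambda s}\cos(\frac{\pi s}{2\delta})e^{-isA}u\,ds$ and integrate in $\lambda$. Integration by parts and Plancherel's theorem give
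\[
\delta\|u\|^2\le\frac{M\pi^2}{4\Lambda\delta}\|u\|^2+M\int_{-\delta}^\delta\|B^*e^{-isA}u\|^2ds .
\]
The first term on the right is at most $\delta\|u\|^2/2$. By density, the resulting bound holds on $H^\sharp$. For general $u$, the component orthogonal to $H^\sharp$ has norm at most $e^{10M}\|e^{-\delta^2A}u\|$, and the triangle inequality concludes.
\end{proof}

\begin{lemma}\label{alt}
There is $t_0\in(0,\min\{1,T/4,\ell/2\})$, depending only on $A,B,m,\ell,T$, such that the following holds for $t,\delta\in(0,t_0]$. Every mild solution of $w'+iAw=iN(t+is)w$ on $[-\delta,\delta]$ satisfies
\begin{equation}\label{vert}
\|w(0)\|\le2M_1\delta^{-1/2}\|\Gamma(t+is)w(s)\|_{L^2(-\delta,\delta)}+2M_1\|e^{-\delta^2A}w(0)\| .
\end{equation}
Every solution $u$ in $\D$ satisfies
\begin{equation}\label{dich}
\|u(t)\|\le10M_1\max\Big\{\max_{|s|\le\delta}\|(\Gamma u)(t+is)\|,\ \|u(t+\delta^2)\|\Big\}.
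\end{equation}
\end{lemma}

\begin{proof}
By Duhamel's formula and \eqref{m},
\[
\|\Gamma(t+is)w(s)-B^*e^{-isA}w(0)\|\le Ct_0\|w(0)\|.
\]
For $t_0$ small this error is absorbed in Lemma \ref{schr}, which gives \eqref{vert}. Take $w(s)=u(t+is)$. By \eqref{duh}, replacing $e^{-\delta^2A}u(t)$ with $u(t+\delta^2)$ costs at most $Ct_0^2\|u(t)\|$. A second absorption gives \eqref{dich}, because $4(\sqrt2+1)<10$.
\end{proof}

\begin{lemma}\label{two}
If $f$ is holomorphic in $|z-t|<4\delta$ with values in $H$ and $\|f\|\le F$, then
\[
\max_{|s|\le\delta}\|f(t+is)\|\le2F^{5/6}\big(\delta^{-1/2}\|f\|_{L^2(t-2\delta,t+2\delta)}\big)^{1/6}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $t=0$, $\delta=1/2$ and $F=1$. Then $\|f'\|\le1$ on $[-1,1]$, so
\[
\max_{[-1,1]}\|f\|^2\le\tfrac12\|f\|^2_{L^2}+2\|f\|_{L^2}\|f'\|_{L^2}\le4\|f\|_{L^2(-1,1)} .
\]
In the upper or lower unit half-disc, the harmonic measure of the diameter at $is$ is $1-\frac4\pi\arctan|s|$. This is at least $1/3$ for $|s|\le1/2$. Since $\log\|f\|$ is subharmonic and nonpositive, $\|f(is)\|\le\max_{[-1,1]}\|f\|^{1/3}$.
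\end{proof}

\subsection{An observability inequality}

From now on $\kappa=10^4\log(20M_1)$.

\begin{theorem}\label{obs}
Assume $(A_1)$, $(A_2)$ and \eqref{m}. Suppose that $u=0$ is the only solution of \eqref{u} on $[0,T]$ with $u(0)\in H$ and $\Gamma u=0$ on $(0,T)$. Then all solutions with $u(0)\in H$ satisfy
\[
\sup_{0<t\le T}e^{-5\kappa/t}\|u(t)\|\le C\|e^{-4\kappa/t}\,\Gamma u\|_{L^2(0,T;H)} .
\]
\end{theorem}

\begin{proof}
Let $u\ne0$. Denote the supremum by $E(u)$ and the norm on the right by $Y(u)$.

\textbf{Step 1.} We prove that
\begin{equation}\label{rem}
E(u)\le C\big(Y(u)+\|u(t_0)\|\big).
\end{equation}
Since $u$ is bounded, the supremum is attained at some $t>0$. If $t>t_0$, then $E(u)\le\|u(t)\|\le e^{mT}\|u(t_0)\|$.

Let $t\le t_0$, and take $\delta=t/200$. By maximality, and since $t+\delta^2\le5t/4$,
\[
\|u(t+\delta^2)\|\le\exp\Big(-\frac{5\kappa\delta^2}{t(t+\delta^2)}\Big)\|u(t)\|\le e^{-10^{-4}\kappa}\|u(t)\|=\frac{\|u(t)\|}{20M_1}.
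\]
So the maximum in \eqref{dich} is attained by its first entry.

The disc $|z-t|<4\delta$ lies in $\D$, and $\re z\ge0.98\,t$ on it. By \eqref{duh},
\[
\|(\Gamma u)(z)\|\le C\|u(\re z)\|\le Ce^{5\kappa/(0.98t)}E(u)
\]
on this disc. Also $\|\Gamma u\|_{L^2(t-2\delta,t+2\delta)}\le e^{4\kappa/(0.98t)}Y(u)$. Since $(5\cdot\frac56+4\cdot\frac16)/0.98<4.95$, Lemma \ref{two} gives
\[
e^{5\kappa/t}E(u)=\|u(t)\|\le Ct^{-1/12}e^{4.95\kappa/t}E(u)^{5/6}Y(u)^{1/6}.
\]
The function $t^{-1/12}e^{-0.05\kappa/t}$ is bounded, so $E(u)\le CY(u)$. This proves \eqref{rem}.

\textbf{Step 2.} Suppose that $E(u_k)=1$ and $Y(u_k)\to0$. By \eqref{duh}, the $u_k$ are locally bounded in $\D$. By Montel's theorem, a subsequence converges weakly at every point to a solution $u$ in $\D$. By Fatou's lemma, $\Gamma u=0$ on $(0,T)$, hence in $\D$.

By \eqref{duh}, $u_k(t_0)=e^{-\sigma A}u_k(t_0-\sigma)+O(\sigma)$ as $\sigma\downarrow0$, uniformly in $k$. The operator $e^{-\sigma A}$ is compact, so $u_k(t_0)\to u(t_0)$ strongly. Then \eqref{rem} shows that $u(t_0)\ne0$.

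Finally, \eqref{dich} with $\delta=t_0$ gives $\|u(t)\|\le10M_1\|u(t+t_0^2)\|$ for $t\le t_0$. Thus $u$ is bounded as $t\downarrow0$. Each coordinate of $u$ in an eigenbasis then has a bounded derivative, and hence a limit at $0$. These limits define $u(0)\in H$, and $u$ is the solution with this initial value. This contradicts the hypothesis.
\end{proof}

\begin{remark}
Take $\Gamma=B^*$. Under \eqref{wave}, the theorem shows that approximate controllability implies null controllability for $y_t-\Delta y+\int_\Omega k(t,x,x')y(t,x')\,dx'=h\chi_\omega$, for any kernel that is analytic in $t\in[0,T]$ with values in $L^2(\Omega\times\Omega)$.
\end{remark}

\subsection{Application to the adjoint system}

\begin{lemma}\label{hol}
Let $\bar\mu>\mu_*$. There are $\ell,m>0$, a complex neighbourhood $\mathcal U$ of $[0,1/\bar\mu]$, and operators $N_\eps(z)$, $\Gamma_\eps(z)$, holomorphic in $(z,\eps)\in\D\times\mathcal U$ and satisfying \eqref{m}, with the following property. For $\eps\in[0,1/\bar\mu]$, the first equation of \eqref{adj} is \eqref{u} for $u(t)=\phi(T-t)$, and
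\[
\mathsf o(T-t)=\Gamma_\eps(t)u(t),\qquad\|\psi(t)\|\le C\|\phi(t)\| .
\]
Moreover $N_0=0$ (before the shift by $\lambda_0$) and $\Gamma_0=B^*$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} For a bounded holomorphic operator function $Y$ put
\[
(\mathcal JY)(z)=z\int_0^1e^{-(1-\theta)zA}\,Y(\theta z)\,e^{-(1-\theta)zA}\,d\theta .
\]
This is holomorphic, and $\|\mathcal JY(z)\|\le e^{2\lambda_0|z|}|z|\int_0^1\|Y(\theta z)\|d\theta$ for $\re z>0$. In reversed time and with an initial value $X_0\in\mathcal L(H)^n$, system \eqref{ric} reads
\[
X(z)=e^{-zA}X_0e^{-zA}+\mathcal J\big((L_i^*L_i)_i-\eps\mathcal R(X)\big)(z),
\]
where $\mathcal R$ is a bounded quadratic map.

Fix $\eps_0\in[0,1/\bar\mu]$, and let $m_0$ bound the corresponding solution of \eqref{ric}. There is $\ell>0$ such that, for $\|X_0\|<m_0+1$ and $|\eps-\eps_0|<1$, the Picard iteration converges uniformly on the half-disc $\{\re z>0,\ |z|<2\ell\}$. Its limit is bounded and holomorphic in $(z,X_0,\eps)$.

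We apply this successively at the points $0,\ell,2\ell,\dots$ of $[0,T)$, starting from $X_0=0$. For $\eps$ close to $\eps_0$, all the starting values have norm less than $m_0+1$, by continuity. Consecutive solutions agree on a real interval by uniqueness, and hence on the overlap of their half-discs. These half-discs cover $\D$.

By compactness of $[0,1/\bar\mu]$ and uniqueness, we obtain one $\ell$ and one $\mathcal U$ such that $P_i(T-z)$ is holomorphic on $\D\times\mathcal U$, with $\|P_i(T-z)\|\le C|z|$. Note that $\D$ is invariant under $z\mapsto T-z$.

\textbf{Step 2.} Since the $P_i$ are symmetric, the entries of $\sP^*$, $\sS^*$ and $\sM^*$ are polynomials in $\eps$, the $P_i$ and the $B_iB_i^*$. We extend them to $\D\times\mathcal U$ by these formulas. The linear Volterra equation
\[
K=\mathcal J\big(\sS^*-\sM^*K-K\sP^*\sS^*\big)
\]
has a bounded holomorphic solution $K:\D\times\mathcal U\to\mathcal L(H,H^n)$, which vanishes for $\eps=0$. Apply this equation to $\phi(t)$ and insert
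\[
e^{-(t-s)A}\phi(t)=\phi(s)+\int_s^te^{-(\sigma-s)A}(\sP^*\sS^*\phi)(\sigma)\,d\sigma .
\]
Fubini's theorem gives $(K\phi)(t)=\int_0^te^{-(t-s)A}(\sS^*\phi-\sM^*K\phi)(s)\,ds$. Hence $\psi=K\phi$. We take
\[
N_\eps(z)=-\sP^*(T-z)\sS^*,\qquad\Gamma_\eps(z)=B^*-B^*(\sP^*K)(T-z).\qedhere
\]
\end{proof}

\begin{prop}\label{disc}
For every $\bar\mu>\mu_*$ the set $\mathcal E\cap[\bar\mu,\infty)$ is finite. For $\mu\in(\mu_*,\infty)\setminus\mathcal E$, the solutions of \eqref{adj} satisfy
\begin{equation}\label{obsadj}
\sup_{0\le t<T}\rho(t)^{-5}\big(\|\phi(t)\|+\|\psi(t)\|\big)\le C\|\rho^{-4}\mathsf o\|_{L^2(0,T;H)} .
\end{equation}
\end{prop}

\begin{proof}
Inequality \eqref{obsadj} follows from Theorem \ref{obs}, Lemma \ref{hol} and the definition of $\mathcal E$.

For $w_0\in H$, let $w$ solve $w'+iAw=iN_\eps(t_0+is)w$ with $w(0)=w_0$. Define
\[
\mathcal O_\eps w_0=\Gamma_\eps(t_0+i\,\cdot)\,w\in L^2(-t_0,t_0;H).
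\]
This operator is holomorphic in $\eps\in\mathcal U$. Suppose that $\mathcal O_\eps$ is injective. A solution of \eqref{u} with $\Gamma_\eps u=0$ on $(0,T)$ satisfies $\Gamma_\eps u=0$ in $\D$, so $u(t_0)=0$. It then vanishes on a vertical segment, and hence identically. Thus $1/\eps\notin\mathcal E$.

The operator $\mathcal O_0$ is injective. Indeed, if $\mathcal O_0w_0=0$, the function $B^*e^{-zA}w_0$ is holomorphic for $\re z>0$, continuous for $\re z\ge0$, and zero on a boundary interval. By reflection it vanishes identically. Letting $z\to+\infty$, we find successively that $B^*$ annihilates each spectral component of $w_0$. So $w_0=0$ by $(A_3)$.

Put $\mathcal T_\eps=(\mathcal O_{\bar\eps})^*\mathcal O_\eps$, with the Hermitian adjoint, and $\mathcal K=e^{-2t_0^2A}$. Then $\mathcal T_\eps$ is holomorphic near $[0,1/\bar\mu]$ and $\mathcal K$ is compact. By \eqref{vert}, $\mathcal T_\eps+\mathcal K$ is coercive for $\eps\in[0,1/\bar\mu]$. It is therefore invertible in a connected complex neighbourhood of this interval, where
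\[
\mathcal T_\eps=(\mathcal T_\eps+\mathcal K)\big(I-(\mathcal T_\eps+\mathcal K)^{-1}\mathcal K\big).
\]
The analytic Fredholm theorem \cite[Theorem VI.14]{RS} states that a holomorphic family of the form identity plus compact, on a connected open set, is invertible either nowhere or outside a set without accumulation points there. Since $\mathcal T_0$ is injective, the second case holds. Hence $\mathcal O_\eps$ is injective for all but finitely many $\eps\in[0,1/\bar\mu]$.
\end{proof}

\begin{remark}
For small $|\eps|$, a single half-disc of radius $T+1$ suffices in Lemma \ref{hol}. Then $\|\mathcal O_\eps-\mathcal O_0\|\le C|\eps|$, while $\mathcal O_0$ is bounded below. So $\mu_*$ and $\mathcal E$ have an upper bound that depends only on $A,B,T,n$ and a bound for the norms of the $B_i$ and $L_i$. In particular, Theorem \ref{main}(a),(b) cover individual penalizations $\mu_1,\dots,\mu_n$ as soon as $\min_i\mu_i$ is large.
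\end{remark}

\section{Null controllability}\label{null}

We first show that a state which reaches zero decays as fast as its source. This is a variant of the convexity arguments used for backward uniqueness \cite{LM}.

\begin{lemma}\label{decay}
Let $\theta\in C^1([0,T))$ be convex. Let $y'+Ay=k$ with $k\in L^2(0,T;H)$, $\|k\|\le m\|y\|+\|g\|$ and $y(T)=0$. Then
\[
\sup_{t<T}e^{\theta(t)}\|y(t)\|\le C\Big(e^{\theta(0)}\|y(0)\|+\int_0^Te^{\theta}\|g\|\,ds\Big),\qquad C=C(m,T).
\]
\end{lemma}

\begin{proof}
Replace $\theta$ on $[T',T]$ by its tangent at some $T'<T$, and add $\eta t^2/2$ with $\eta=1+8\pi m^2$. Call the resulting bounded function $\tilde\theta$. Fix $t$, put $\lambda=\tilde\theta'(t)$, and let $\Pi$ be the spectral projector of $A$ for $(\lambda,\infty)$. Since $y(T)=0$,
\[
y(t)=e^{-tA}\Pi y(0)+\int_0^te^{(s-t)A}\Pi k\,ds-\int_t^Te^{(s-t)A}(I-\Pi)k\,ds .
\]
Each operator here has norm at most $e^{\lambda(s-t)}$, with $s=0$ in the first term. By convexity, $\tilde\theta(t)+\lambda(s-t)\le\tilde\theta(s)-\eta(s-t)^2/2$. Therefore
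\[
e^{\tilde\theta(t)}\|y(t)\|\le e^{\theta(0)}\|y(0)\|+m\sqrt{2\pi/\eta}\,\sup_se^{\tilde\theta(s)}\|y(s)\|+\int_0^Te^{\tilde\theta}\|g\|\,ds .
\]
The middle term is absorbed, since $m\sqrt{2\pi/\eta}\le1/2$. We use $\tilde\theta\le\theta+\eta T^2/2$ and let $T'\to T$.
\end{proof}

\begin{prop}\label{linear}
Let $\mu\in(\mu_*,\infty)\setminus\mathcal E$. There is a linear map $(y^0,d,f)\mapsto h$, defined whenever the right-hand side below is finite, such that the solution of \eqref{r}, \eqref{closed} satisfies $y(T)=0$ and
\begin{equation}\label{linest}
\|\rho^4h\|_{L^2(0,T;H)}+\|\rho^3y\|_{\HH_0}\le C\big(\mathcal N+\|\rho^6f\|_{L^2(0,T;V')}\big).
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1.} Let $w'+Aw=\rho^6f$ with $w(0)=0$. Then $y-\rho^{-6}w$ solves \eqref{closed} with the source
\[
\tilde f=-(\rho^{-6})'w-\rho^{-6}\sS\sP w,\qquad\|\rho^5\tilde f\|_{L^2(0,T;H)}\le C\|\rho^6f\|_{L^2(0,T;V')} .
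\]
It is thus enough to prove \eqref{linest} for $H$-valued $f$, with right-hand side $C\mathcal N'$, where $\mathcal N'=\mathcal N+\|\rho^5f\|_{L^2(0,T;H)}$.

\textbf{Step 2.} By \eqref{obsadj}, the linear form
\[
l(\phi^T)=\ip{y^0}{\phi(0)}+\int_0^T\Big(\ip f\phi+\sum_i\ip{d_i}{L_i\psi_i}\Big)dt
\]
satisfies $|l(\phi^T)|\le C\mathcal N'\|\rho^{-4}\mathsf o\|_{L^2}$. By the Riesz theorem, there is a unique $\tilde h$ in the closure of $\{\rho^{-4}\mathsf o:\phi^T\in H\}$ such that $\int_0^T\ip{\tilde h}{\rho^{-4}\mathsf o}dt=-l(\phi^T)$ for all $\phi^T$. It depends linearly on the data, and $\|\tilde h\|_{L^2}\le C\mathcal N'$. With $h=\rho^{-4}\tilde h$, identity \eqref{dual} gives $y(T)=0$.

\textbf{Step 3.} Since $\rho$ increases, \eqref{r} gives
\[
\|r(t)\|\le C\int_t^T(\|h\|+\|d\|)\,ds\le C\mathcal N'\rho(t)^{-4}.
\]
Lemma \ref{decay} with $\theta=4\log\rho$ and $g=Bh-\sS r+f$ gives $\sup\rho^4\|y\|\le C\mathcal N'$. Hence $(\rho^3y)'+A(\rho^3y)$ is bounded in $L^2(0,T;H)$ by $C\mathcal N'$. The energy inequality completes the proof.
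\end{proof}

\subsection{Proof of Theorem \ref{main}}

The statement on $\mathcal E$ is in Proposition \ref{disc}. Part (a) is Proposition \ref{linear} with $f=0$.

We prove (b). As long as $\|y\|\le R_2$, the closed-loop equation for the laws \eqref{gn} is \eqref{closed} with $f$ equal to
\[
\Psi(t)=-G(y(t))-\sS\,\nabla W(t,\zeta(t)),\qquad\zeta(t)=\big(y(t),h\chi_{(t,T)},d\chi_{(t,T)}\big).
\]
Let $\mathcal X$ be the Banach space with norm $\|f\|_{\mathcal X}=\|\rho^6f\|_{L^2(0,T;V')}$. For $\|f\|_{\mathcal X}\le\mathcal N$, let $(h,y)$ be given by Proposition \ref{linear}, and let $\Psi[f]$ be the function above. By \eqref{linest}, linearity and the monotonicity of $\rho$,
\[
\rho(t)^3|\zeta(t)|\le C\mathcal N,\qquad\rho(t)^3|\zeta(t)-\tilde\zeta(t)|+\|\rho^3(y-\tilde y)\|_{\HH_0}\le C\|f-\tilde f\|_{\mathcal X},
\]
where $\tilde y,\tilde\zeta$ correspond to a second source $\tilde f$. For $\mathcal N$ small, \eqref{lip} and \eqref{cubic} now give
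\[
\|\Psi[f]\|_{\mathcal X}\le C\mathcal N^2,\qquad\|\Psi[f]-\Psi[\tilde f]\|_{\mathcal X}\le C\mathcal N\|f-\tilde f\|_{\mathcal X}.
\]
So $\Psi$ has a fixed point in this ball. The corresponding $\|h\|_{L^2}$, $\|d\|_{L^2}$ and $\sup\|y\|$ are at most $C\mathcal N\le\min\{R,R_2\}$. Therefore $y$ is the equilibrium state of Proposition \ref{nash}(b), and $y(T)=0$.

We prove (c). Let $\mu\in\mathcal E$, and take $\phi^T\ne0$ with $\mathsf o=0$. By \eqref{dual}, $\ip{y(T)}{\phi^T}=\ip{y^0}{\phi(0)}$ for every $h$, so approximate controllability fails. If $\phi(0)$ were zero, Lemma \ref{decay} applied to $\phi(T-\cdot)$, with $g=0$, $\theta=\lambda t$ and $\lambda\to\infty$, would give $\phi=0$. Hence $\phi(0)\ne0$, and $y^0=\phi(0)$ cannot be driven to zero.\qed

\section{Conclusion}\label{concl}

We have proved null controllability against the dynamic programming equilibrium of any number of followers with arbitrary regions. It holds for exponentially decaying targets and for every $\mu>\mu_*$ outside a discrete set. For linear equations, that set consists exactly of the values at which approximate controllability fails.

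The method needs analyticity in time, which is why our coefficients do not depend on $t$. The semilinear result is local and limited to the polynomial terms of $(H_3)$, so it does not contain the large-data open-loop statement of \cite{DKDZ}. We leave open the feedback problem for general Lipschitz nonlinearities. We also leave open whether \eqref{wave} can be dropped when all the followers act and observe through characteristic functions.

\section{Appendix}

\subsection{Proof of Proposition \ref{check}}

\textbf{Step 1. The degenerate setting.} By $(H_2)$, $b/a\in L^1(\Omega)$. So $\sigma(x)=\exp(-\int_0^xb/a)$ is bounded above and below by positive constants. Let $H=L^2(\Omega,\sigma\,dx)$, and let $V$ be the closure of $C_c^\infty(\Omega)$ for the norm $(\int au_x^2+u^2)^{1/2}$. The form $\int\sigma(au_xv_x+cuv)$ on $V$ defines the self-adjoint operator $Au=-(au_x)_x+bu_x+cu$, with the boundary conditions of \eqref{eq}. After replacing $v^i$ by $\sigma^{-1/2}v^i$, the game has the form \eqref{abs} with
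\[
B=\chi_\omega,\qquad B_i=\sigma^{1/2}\chi_{\omega_i},\qquad L_i=(\alpha_i/\sigma)^{1/2}\chi_{\omega_{i,d}},\qquad d_i=L_iy_{i,d}.
\]

For $u\in V$ we have $|u(x)|^2\le C\|u\|_V^2\int_x^11/a$. The right-hand side is integrable in $x$, because $a\ge a(1)x^\tau$ and $\tau<2$. Local compactness and dominated convergence show that $V\subset H$ is compact. This gives $(A_1)$.

If $\tau<1$, the same bound gives $V\subset L^\infty$, hence $L^1\subset V'$. Then $(A_4)$ follows from
\[
\|\beta y_1\partial_xy_2\|_{L^1}+\|y_1y_2\|_{L^1}\le C\|y_1\|\|y_2\|_V,\qquad\|y_1y_2y_3\|_{L^1}\le C\|y_1\|\|y_2\|\|y_3\|_V .
\]
Property $(A_3)$ is uniqueness for the linear differential system satisfied by $(u,au_x)$ on $(0,1]$.

\textbf{Step 2. The resolvent estimate.} Let $u\in\Dom(A)$ be real and $\lambda\ge1$. Put $g=(A-\lambda)u-cu$ and $e=au_x^2+\lambda u^2$. On $(0,1]$ we have $e'=(2b-a')u_x^2-2gu_x$. Using $xa'\le\tau a$ and $\sigma'=-\sigma b/a$, we obtain
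\[
(x\sigma e)'\ge\sigma\Big[\Big(1-\frac\tau2-\frac{3x|b|}a\Big)e+\frac\tau2(\lambda u^2-au_x^2)-2x|gu_x|\Big].
\]
Choose an open interval $\omega'\Subset\omega$. By $(H_2)$ there is $x_0\in(0,\inf\omega')$ such that $3x|b|/a\le(2-\tau)/4$ on $(0,x_0)$.

Integrate the inequality over $(x_1,1)$, discard the boundary term at $x_1$, which has the favourable sign, and let $x_1\to0$. We have $\int\sigma(\lambda u^2-au_x^2)=-\int\sigma gu$ and $x^2\le a/a(1)$. Young's inequality therefore gives
\[
\int_0^1e\,dx\le C\Big(\max_{[x_0,1]}e+\|g\|^2\Big).
\]
On $[x_0,1]$ we have $|e'|\le C(e+g^2)$. By Gronwall's lemma, $\max_{[x_0,1]}e\le C(\int_{\omega'}e+\|g\|^2)$. Testing the equation with $\chi^2u$, where $\chi\in C_c^\infty(\omega)$ equals $1$ on $\omega'$, gives $\int_{\omega'}e\le C(\lambda\|\chi_\omega u\|^2+\|g\|^2)$. All constants are independent of $\lambda$. Thus
\[
\lambda\|u\|^2\le C\big(\lambda\|\chi_\omega u\|^2+\|(A-\lambda)u\|^2+\|u\|^2\big),
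\]
which is $(A_2)$ for large $\lambda$.

\textbf{Step 3. The heat equation.} Let $A=-\Delta+c$ and $B=\chi_\omega$. Property $(A_1)$ is classical, and $(A_3)$ is elliptic unique continuation. By the spectral theorem,
\[
\|\cos(t\sqrt{-\Delta})u-\cos(t\sqrt\lambda)u\|\le t\|(\sqrt{-\Delta}-\sqrt\lambda)u\|\le t\lambda^{-1/2}\|(-\Delta-\lambda)u\| .
\]
Inserting this in \eqref{wave} gives $(A_2)$ for $-\Delta$. The potential is absorbed for large $\lambda$.\qed

\subsection{Proof of Theorem \ref{heat}(b)}

\textbf{Step 1. An obstruction.} Let $A=-\Delta$ and $S=\mu^{-1}B_1B_1^*$. With one follower, the equilibrium control is the unique minimizer of $J_1^0$. Its optimality system is
\[
y'+Ay=h\chi_\omega-Sp,\qquad-p'+Ap=y,\qquad p(T)=0 .
\]
Suppose that $E\subset\Dom(A^2)$ is a finite-dimensional space of functions vanishing on $\omega$, that $(A^2+S)E\subset E$, and that $E$ contains $u\ne0$ and $Au$. Solve
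\[
\varphi''=(A^2+S)\varphi,\qquad\varphi(0)=u,\qquad\varphi'(0)=Au
\]
in $E$, and put $\psi=A\varphi-\varphi'$. Then $\psi'+A\psi=-S\varphi$ and $\psi(0)=0$. Therefore
\[
\tfrac d{dt}\big(\ip y\varphi-\ip p\psi\big)=\ip{h\chi_\omega}\varphi=0 .
\]
So $\ip{y(T)}{\varphi(T)}=\ip{y^0}u$, and $y^0=u$ cannot be driven to zero in any time.

\textbf{Step 2. Construction of $B_1$.} In polar coordinates, let $H_k$ be the subspace of $L^2(\Omega)$ consisting of the functions $f(r)\cos k\theta$. Let $e_{k,1},e_{k,2}$ be its first two normalized eigenfunctions. Their eigenvalues are $j_{k,1}^2$ and $j_{k,2}^2$, where the $j_{k,l}$ are the positive zeros of the Bessel function $J_k$. It is classical that $j_{k,l}/k\to1$ as $k\to\infty$, and that $j_{k,2}-j_{k,1}>\pi$ for $k\ge1$ \cite[Chapter XV]{Watson}.

On each disc of radius less than $1$ we thus have $k^2/r^2-j_{k,l}^2\ge c_0k^2$ for large $k$. By Agmon's estimate and interior regularity, $e_{k,l}$ and each of its derivatives are exponentially small there as $k\to\infty$. These are the whispering gallery modes.

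Let $\chi$ be smooth and radial, equal to $0$ near $\overline\omega$ and to $1$ near $\partial\Omega$. Put $u_k=\chi(e_{k,1}+e_{k,2})$ and $E_k=\operatorname{span}\{u_k,Au_k\}\subset H_k$. The elements of $E_k$ vanish on $\omega$. The two vectors
\[
\frac{Au_k-j_{k,2}^2u_k}{j_{k,1}^2-j_{k,2}^2},\qquad\frac{Au_k-j_{k,1}^2u_k}{j_{k,2}^2-j_{k,1}^2}
\]
span $E_k$ and are exponentially close to $e_{k,1}$ and $e_{k,2}$ in $\Dom(A^2)$. Let $\Pi_k$ be the orthogonal projector onto $E_k$. Then the operator $Y_k=(I-\Pi_k)A^2\Pi_k$ on $H_k$ has exponentially small norm.

The operator $\Sigma_k=2\|Y_k\|I-Y_k-Y_k^*$ on $H_k$ is nonnegative. For $w\in E_k$ we have $Y_k^*w=0$, so
\[
(A^2+\Sigma_k)w=\Pi_kA^2w+2\|Y_k\|w\in E_k .
\]
Define $B_1=(k\Sigma_k)^{1/2}$ on $H_k$ for all large $k$, and $B_1=0$ on the orthogonal complement of these spaces. This operator is bounded. For $\mu=k$ we have $S=\Sigma_k$ on $H_k$, so Step 1 applies with $E=E_k$.\qed

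\end{document}
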